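\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\allowdisplaybreaks

\begin{document}

\title{\bf Synchronous AdaGrad Embeddings Can Break the Linear Speedup of $k$-Step Model Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent An industrial click-through rate model consists of a sparse embedding and a dense network. Zhao et al.\ (2022) train the dense network with $k$-step Adam, which merges the models of $N$ workers every $k$ iterations, and give the linear-speedup rate $O(1/\sqrt{NT})$ for $T$ iterations of this method. In their production system the embedding follows another rule: it is updated by AdaGrad, with gradients averaged in every iteration. Their analysis does not cover this hybrid.\\

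\noindent We show that the guarantee cannot be extended to it. We consider smooth non-convex losses in fixed dimension, identically distributed workers, bounded stochastic gradients and $T\gtrsim N^3k^2$. Adam has no momentum, as deployed, and its second moment is bounded away from zero. Let AdaGrad start from accumulator $1$. For every $k\ge2$ and every pair of learning rates, we construct a three-dimensional problem on which the average squared gradient norm is $\Omega(\min\{1,(k/N)^{1/4}\}/\sqrt T)$. Under a stability condition on Adam's second moment, we match this bound up to a factor $\sqrt{\log T}$. Up to that factor, the worst-case speedup is $N$ for $k=1$, $\sqrt N$ for $k=2$, and constant for $k\ge N$. We also determine the rate for every initial AdaGrad denominator $b_0\in[1,\sqrt{T/N}]$. In this range, $b_0$ of order $kN$ is necessary and sufficient to recover linear speedup, again up to logarithms.
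\end{abstract}

\section{Introduction}

Online advertising relies on models that predict the click-through rate (CTR) of an ad. Most of their parameters lie in an embedding table, of which each example touches a few rows. The remaining parameters form a dense network that every example uses. The two parts have very different communication costs, and training systems treat them differently.

The system of \citet{zhao22} is a prominent example. It runs Adam \citep{kingma15} locally on the dense parameters and averages them every $k$ iterations. For this method, $k$-step Adam, the authors give the rate $O(1/\sqrt{NT})$ when $k\lesssim T^{1/4}/N^{3/4}$ and the dimension is fixed. This is a linear speedup in the number of workers $N$. Their experimental section explains that the sparse parameters are not trained in this way. Sparse gradients are cheap to send, so they are averaged in every iteration and passed to AdaGrad \citep{duchi11}.

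The deployed algorithm thus synchronizes part of the model exactly, and one would expect it to be at least as good as the analyzed one. We ask how far the guarantee extends to it. In the worst case, it already fails at $k=2$.

\vspace{0.05in}
\textbf{Challenges \& approaches.}
The first challenge is to find an error of the right size. With a learning rate $\alpha$ of order $1/\sqrt T$, the dense replicas drift apart by about $\alpha\sqrt k$. The usual analysis charges the square of this distance, which is of order $1/T$. The hybrid behaves differently. The embedding gradient is evaluated at the replicas, so it has a bias of order $\alpha\sqrt k$ that averaging over workers does not remove. AdaGrad normalizes a small persistent gradient into steps of order $1/\sqrt T$. Bias times step length is linear in the drift, and it contributes to the leading term of the rate.

The second challenge is to make this bias do lasting harm. For fixed replicas it is the gradient of a function of size $O(\alpha^2k)$, so it cannot push the embedding far. We build a ratchet. Unbiased noise keeps steering each replica to places where the bias points in one fixed direction. The embedding then moves steadily and drags along a second dense parameter, whose gradient must stay large for it to keep up.

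\vspace{0.05in}
\textbf{Contributions.} Under the assumptions of Section~\ref{sec:results}, which include $T\gtrsim N^3k^2$, we obtain the following.
\begin{itemize}
\item We prove a lower bound for the hybrid that holds for all learning rates (Theorem~\ref{thm:lower}). With initial AdaGrad denominator $b_0=1$, linear speedup fails for every $k\ge2$. The examples satisfy the smoothness, boundedness and stability assumptions of \citet{zhao22}.
\item We prove an upper bound (Theorem~\ref{thm:upper}) that, after tuning, matches the lower bound up to $\sqrt{\log T}$. To our knowledge these are the first bounds in either direction for this algorithm.
\item We identify a repair that costs no communication. Setting $b_0=(k-1)N$ restores linear speedup up to $\sqrt{\log T}$, and no smaller order of $b_0$ does (Corollary~\ref{cor:tuned}).
\end{itemize}

\section{Preliminaries}

\subsection{Two-Block Model}

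We minimize $f(u,w)$, where $u\in\mathbb R^{d_u}$ is the sparse block and $w\in\mathbb R^{d_w}$ is the dense block. Let $d=d_u+d_w$. The names refer to how the blocks are trained, and we make no sparsity assumption. Products, quotients, roots and maxima of vectors are coordinatewise. A bar denotes the average over the $N$ workers, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Why Not Use an Existing Analysis?}

For identically distributed workers, local SGD has linear speedup when $T\gtrsim N^3k^2$ \citep{yu19}. Guarantees for local adaptive methods \citep{chen20,zhao22,cheng25,iacob25} treat all coordinates of the model by one rule. Analyses of hybrid recommender systems \citep{miao21,lian22,chai26} do distinguish the blocks, but they study delays in the embedding updates. Here the embedding is never stale, and it is the dense block that drifts.

Known negative results do not apply either. Lower bounds for local SGD \citep{woodworth20,glasgow22,patel26} quantify the drift on convex problems. For identical workers and fixed $k$, the sharp drift term of \citet{glasgow22} decays like $T^{-2/3}$, so linear speedup survives for large $T$. Adam can fail because its second moment is correlated with the gradient \citep{reddi18}. Local adaptive methods can fail because workers with different data use different preconditioners \citep{chen20}. In our examples the Adam preconditioner is constant, all workers have the same data distribution, and the AdaGrad preconditioner is shared.

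We borrow three ideas. Directed motion caused by position-dependent noise is known in physics from \citet{buttiker87} and \citet{landauer88}. Lower bounds for a fixed method through a tailored noise distribution follow \citet{drori20}. Our upper bound uses standard tools for non-convex AdaGrad \citep{li19,ward19}.

\subsection{Hybrid Training Workflow}

Algorithm~\ref{alg:hybrid} writes out the scheme that \citet[Section~5]{zhao22} describe in words. Its dense part is their Algorithm~2 with their production choice $\beta_1=0$. Their proof uses a floor $v_t\ge\epsilon$ that their pseudocode does not enforce. We enforce it by a maximum, and normalize $\epsilon=1$. A \emph{round} consists of the iterations $mk+1,\dots,mk+k$. All replicas agree in the first iteration of a round.

\begin{algorithm}[h]
\caption{Synchronous AdaGrad with $k$-step Adam ($N$ workers)}
\label{alg:hybrid}
\begin{algorithmic}[1]
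\STATE {\bfseries Input:} learning rates $\eta,\alpha>0$, decay $\beta_2\in[0,1]$, scalar $b_0$ (used in every coordinate)
\STATE {\bfseries Initialize:} $u_1$, $w_{1,i}=w_1$, $v_0=v_{0,i}=\mathbf 1$
\FOR{$t=1,\dots,T$}
\STATE Worker $i$ draws a stochastic gradient $(g^u_{t,i},g^w_{t,i})$ at $(u_t,w_{t,i})$
\STATE $b_t=\sqrt{b_{t-1}^2+(\bar g^u_t)^2}$, \quad $u_{t+1}=u_t-\eta\,\bar g^u_t/b_t$
\STATE $v_{t,i}=\beta_2v_{t-1,i}+(1-\beta_2)(g^w_{t,i})^2$
\IF{$k$ does not divide $t$}
\STATE $v_t=v_{t-1}$, \quad $w_{t+1,i}=w_{t,i}-\alpha\,g^w_{t,i}/\sqrt{v_t}$
\ELSE
\STATE $v_t=\max\{\mathbf 1,\frac1N\sum_jv_{t,j}\}$, \quad $w_{t+1,i}=\bar w_t-\alpha\,\bar g^w_t/\sqrt{v_t}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Limits of $k$-Step Model Merging}\label{sec:results}

Fix constants $L\ge4$, $\Delta\ge1$, $G\ge1$ and $M\ge0$. We make three assumptions.

\vspace{0.05in}
\textbf{A1:} $\nabla f$ is $L$-Lipschitz, and $f(u_1,w_1)-\inf f\le\Delta$.

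\textbf{A2:} All workers query the same oracle, with fresh independent randomness. At a point $x$ it returns a vector $g$ with $\E g=\nabla f(x)$ and $\|g\|_\infty\le G$.

\textbf{A3:} $\E\big(\sum_{t=1}^T\|v_t^{-1/2}-v_{t-1}^{-1/2}\|_1\big)^2\le M^2T/N$.
\vspace{0.05in}

Assumption \textbf{A3} is a mean-square version of the stability assumption of \citet{zhao22}, and only the upper bound needs it. It holds with $M=dG^2$ if $1-\beta_2\le1/\sqrt{NT}$, because each entry of $v_{t,i}$ then changes by at most $G^2/\sqrt{NT}$ per iteration. It also holds, with $M=d$, for the AMSGrad rule $v_t=\max\{v_{t-1},\frac1N\sum_jv_{t,j}\}$. Our proofs apply to that rule unchanged.

Throughout the paper we assume
\begin{equation}\label{eq:range}
T\ge C_0N^3k^2,\qquad 2k\text{ divides }T,\qquad 1\le b_0\le\sqrt{T/N},
\end{equation}
where $C_0=\max\{10^9,(6LG)^2\}$. Up to a constant, the first condition contains the range $k\le T^{1/4}/N^{3/4}$ of \citet{zhao22}. With $\bar x_t=(u_t,\bar w_t)$, the error is
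\[
\Err=\frac1T\sum_{t=1}^T\E\|\nabla f(\bar x_t)\|^2 .
\]
The rate that governs it is
\begin{equation}\label{eq:rate}
\cR=\max\Big\{\frac1{\sqrt{NT}},\Psi\Big\},\qquad
\Psi=\frac1{\sqrt T}\min\Big\{1,\ \Big(\frac{k-1}N\Big)^{1/4},\ \Big(\frac{k-1}{b_0\sqrt N}\Big)^{1/3}\Big\}.
\end{equation}
Below, $c>0$ denotes absolute constants, and $C$ denotes constants that depend only on $L,\Delta,G,M,d$. Both may change from line to line.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range}, $d_u\ge1$ and $d_w\ge2$. For all $\alpha,\eta>0$ and $\beta_2\in[0,1]$ there is a problem satisfying \textbf{A1--A3}, with $v_t=\mathbf 1$ for all $t$, on which Algorithm~\ref{alg:hybrid} has $\Err\ge c\,\cR$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:range} and \textbf{A1--A3}. Let $\alpha\le\sqrt{N/T}$ and $\eta\le1$, and put
\[
H=1+\eta^2\log T+\min\Big\{\alpha^2T,\ \ \eta\alpha\sqrt{(k-1)T\log T},\ \ \frac{\eta\alpha^2(k-1)T}{b_0}\Big\}.
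\]
Then
\[
\Err\le C\Big(\frac H{\alpha T}+\frac H{\eta\sqrt{NT}}+\frac{H^2}{\eta^2T}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:tuned}
Under the assumptions of both theorems, the worst-case error with the best learning rates lies between $c\,\cR$ and $C\,\cR\sqrt{\log T}$. Moreover:
\begin{enumerate}
\item[(i)] If $k=1$, or if $b_0\ge(k-1)N$, then $\cR=1/\sqrt{NT}$.
\item[(ii)] If $k\ge2$ and $b_0=1$, then $\cR=\min\{1,((k-1)/N)^{1/4}\}/\sqrt T$.
\item[(iii)] If $k\ge2$, then $\cR\sqrt{NT}\ge\min\{N^{1/4},((k-1)N/b_0)^{1/3}\}$. Hence linear speedup is impossible when $N\to\infty$ and $b_0=o(kN)$.
\end{enumerate}
\end{corollary}

The loss is larger if the dense learning rate keeps the scaling of \citet{zhao22}.

\begin{corollary}\label{cor:default}
Under the same assumptions, let $k\ge2$, $\alpha=\sqrt{N/T}$ and $\eta=b_0=1$. The worst-case error lies between $c\sqrt{\min\{k,N\}/T}$ and $C\sqrt{\min\{k,N\}/T}\,\log T$.
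\end{corollary}

\noindent\textbf{Discussion.}
Call $s$ the speedup if the rate is $1/\sqrt{sT}$, ignoring logarithms. For $b_0=1$ and the best learning rates, the speedup is $N$ at $k=1$, $\sqrt{N/k}$ for $2\le k\le N$, and constant for $k\ge N$. A longer run does not help, since the lower bound has the leading order in $T$. With the learning rates of Corollary~\ref{cor:default} and $k\ge N$, the worst-case error of $N$ workers is about $\sqrt N$ times that of one worker.

Neither half of the hybrid has this defect alone. The case $k=1$ has linear speedup by Corollary~\ref{cor:tuned}. So does $k$-step Adam applied to all coordinates: with $d_u=0$, the proof of Theorem~\ref{thm:upper} gives $\Err\le C/\sqrt{NT}$. The repair $b_0=(k-1)N$ is always compatible with \eqref{eq:range}.

These are worst-case statements over the oracles allowed by \textbf{A2}, and the example depends on the learning rates. Its noise distribution varies on the scale of the drift. We do not claim the lower bound for additive noise, or for gradients of uniformly smooth per-example losses. The constants are not optimized, and the results do not conflict with the accuracy that \citet{zhao22} observed on their data.

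\section{Proof of the Lower Bound}

All examples start at the origin. Unused coordinates do not affect $f$ and receive zero gradients. Every stochastic gradient satisfies $\|g\|_\infty\le1$. Hence $v_t=\mathbf 1$, \textbf{A3} holds with $M=0$, and the dense block takes plain steps of size $\alpha$. A \emph{sign} is a fresh uniform element of $\{-1,1\}$. We write $\operatorname{clip}_a$ for the projection onto $[-a,a]$.

\subsection{Restricting the Learning Rates}

\begin{lemma}\label{lem:denominator}
Let $u$ be scalar. Suppose that $g^u_{t,i}$ is the true partial derivative plus $\sigma\sqrt N$ times a sign, where $0<\sigma\le b_0$. Then $\E\,b_{t-1}^{-2}\le44/(b_0^2+t\sigma^2)$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Write $\bar g^u_t=h_t+\sigma\Gamma_t$, where $h_t$ is determined by the past and $\Gamma_t$ is a sum of $N$ signs divided by $\sqrt N$. Since $\E\Gamma_t^2=1$ and $\E\Gamma_t^4\le3$, the Paley--Zygmund inequality gives $\Pr(|\Gamma_t|\ge1/2)\ge3/16$.

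Take $\operatorname{sgn}0=1$. By symmetry, the events $\{\operatorname{sgn}(h_t)\Gamma_t\ge1/2\}$ are independent and have a common probability $p\ge3/32$. On each of them $(\bar g^u_t)^2\ge\sigma^2/4$. Thus $b_{t-1}^2\ge\sigma^2(1+B)/4$ for a binomial variable $B$ with parameters $t-1$ and $p$. From $\E(1+B)^{-1}\le1/(pt)$ we get $t\sigma^2\,\E b_{t-1}^{-2}\le43$. Add the inequality $b_0^2\,\E b_{t-1}^{-2}\le1$.
\end{proof}

The next lemma collects three routine examples.

\begin{lemma}\label{lem:basic}
Each of the following bounds holds on some problem satisfying \textbf{A1--A3}.
\begin{enumerate}
\item[(a)] $\Err\ge c\min\{1,\ 1/(\alpha T)\}$.
\item[(b)] $\Err\ge c\min\{1,\ 1/(\eta\sqrt{NT}),\ 1/(\eta^2\log T)\}$.
\item[(c)] $\Err\ge c\min\{1,\alpha\}/N$, provided that $\alpha T\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<\phi\le1/2$ define $f_\phi$ by $f_\phi'(x)=-\phi\min\{1,(2-4\phi|x|)_+\}$. This derivative is $1$-Lipschitz and equals $-\phi$ for $|x|\le1/(4\phi)$. Also $f_\phi(0)-\inf f_\phi\le1/2$.

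(a) Put $f_\phi$ on a dense coordinate, with exact gradients and $\phi^2=\frac14\min\{1,1/(\alpha T)\}$. The iterates move by at most $\alpha\phi T\le1/(4\phi)$, so $\Err=\phi^2$.

(b) Put $f_\phi$ on a sparse coordinate, and add half a sign to each gradient. Let $\bar\xi_s$ be the averaged noise. Then
\[
\frac{\bar g^u_s}{b_s}=\frac{f_\phi'(u_s)}{b_{s-1}}+\frac{\bar\xi_s}{b_{s-1}}-\bar g^u_s\Big(\frac1{b_{s-1}}-\frac1{b_s}\Big).
\]
Sum over $s$. The second terms form a martingale, and the third terms total at most $1$ in absolute value. Lemma~\ref{lem:denominator} with $\sigma=1/(2\sqrt N)$ gives, for $t\le T$,
\[
\E|u_t|\le\eta\Big(\phi\sum_{s\le T}\sqrt{\frac{176N}s}+\Big(\sum_{s\le T}\frac{44}s\Big)^{1/2}+1\Big)\le30\,\eta\big(\phi\sqrt{NT}+\sqrt{\log T}\big).
\]
Let $\phi^2$ be a small absolute constant times the minimum in (b). Then $\E|u_t|\le1/(8\phi)$, and Markov's inequality gives $\Err\ge\phi^2/2$.

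(c) On a dense coordinate let $f'(w)=\operatorname{clip}_{1/2}(\kappa w)$ with $\kappa=\min\{1,1/(2\alpha)\}$, and add half a sign to each gradient. Put $a=\alpha\kappa\le1/2$. Local steps and merges both preserve $|\kappa w_{t,i}|\le1/2$, so the recursion is linear and
\[
\E f'(\bar w_t)^2=\frac{a^2}{4N}\sum_{j=0}^{t-2}(1-a)^{2j}.
\]
Since $aT\ge1$, this is at least $ca/N$ for all $t>T/2$.
\end{proof}

\subsection{The Ratchet}

\begin{proposition}\label{prop:ratchet}
Assume \eqref{eq:range} and $k\ge2$. Suppose that $\sqrt N/T\le\alpha\le1/(8k\sqrt N)$ and $\eta\ge10^4/\sqrt T$. Then some problem with $d_u=1$ and $d_w=2$ satisfies \textbf{A1--A3} and has
\[
\Err\ \ge\ \cE:=10^{-12}\min\Big\{\alpha,\ \ \eta\sqrt{\frac kT},\ \ \frac{\eta\alpha k}{b_0},\ \ \frac1N\Big\}.
\]
\end{proposition}

\begin{proof}
\textbf{Parameters.} Put $\ell=\alpha\sqrt{k/8}$ and $r=2/k\le1$. Note that $\ell\sqrt N\le1/32$. Choose $P\in(0,\ell]$ such that
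\begin{equation}\label{eq:P}
\frac{\eta P^2}{B}=10^8\alpha\cE,\qquad\text{where } B=\sqrt{b_0^2+TP^2}.
\end{equation}
Such a $P$ exists by continuity. The left side vanishes at $P=0$, and at $P=\ell$ it is at least $\frac\alpha{12}\min\{\eta\alpha k/b_0,\eta\sqrt{k/T}\}$. By \eqref{eq:range}, $B\le\sqrt{2T/N}$. Define
\[
\lambda=\frac P\ell,\qquad \mu^2=\frac{\sqrt N}{\alpha T},\qquad \nu=\frac{\mu P}{200\sqrt\cE},\qquad Y=\frac{2P\sqrt N}\nu=\frac{400\sqrt{N\cE}}\mu .
\]
By \eqref{eq:P}, $\nu^2=2500\sqrt N B/(\eta T)\le10^4/(\eta\sqrt T)$. Therefore
\begin{equation}\label{eq:small}
\lambda,\mu,\nu\le1,\qquad \mu Y\le1,\qquad \alpha\mu^2+\nu^2\eta/b_0\le1 .
\end{equation}

\textbf{The loss.} For $\theta\in\mathbb R$ let $q(\theta)$ be the fractional part of $\theta/\ell$, and let $V(\theta)=q(\theta)(1-q(\theta))$. The function $V$ has period $\ell$, takes values in $[0,1/4]$, is $(1/\ell)$-Lipschitz, and has mean $1/6$. Define $\Phi$ and $Q$ by $\Phi(0)=Q(0)=0$ and
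\[
\Phi'(\theta)=\ell\big(V(\theta)-\tfrac16\big),\qquad Q'(y)=\operatorname{clip}_Y(y).
\]
Then $\Phi$ is periodic and $|\Phi'|\le\ell/6$. With dense block $w=(z,\omega)$, set
\[
f(u,z,\omega)=\Phi(\lambda u+z)+Q(\nu u-\mu\omega).
\]
Its gradient is Lipschitz with constant $\lambda^2+1+\nu^2+\mu^2\le4$. Its initial gap is at most $\ell^2\le1$. So \textbf{A1} holds.

\textbf{The oracle.} At a query point put $\theta=\lambda u+z$ and $q=q(\theta)$. Let $J=(1-q)\ell$ with probability $q$, and $J=-q\ell$ otherwise. This is the error of rounding $\theta$ randomly and without bias to $\ell\mathbb Z$. With an independent sign $s$, the oracle returns
\[
\nabla f(u,z,\omega)+\big(P\sqrt N\,s,\ -\sqrt r\,J/\alpha,\ 0\big).
\]
It is unbiased. Its three coordinates are bounded by $4P\sqrt N$, by $\ell/6+1/2$ and by $\mu Y$, which are all at most $1$. So \textbf{A2} holds.

The point $\theta+\sqrt rJ$ stays in the same closed cell of $\ell\mathbb Z$ as $\theta$, and $V$ is quadratic on that cell. Since $\E J=0$ and $\E J^2=\ell^2V(\theta)$,
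\begin{equation}\label{eq:contract}
\E\,V(\theta+\sqrt rJ)=(1-r)V(\theta).
\end{equation}
The noise therefore moves each replica toward $\ell\mathbb Z$, where $\Phi'$ is most negative.

\textbf{Step 1: the clipping is inactive.} The gradient in $\omega$ is exact and does not depend on $z$, so all workers hold the same value $\omega_t$. Write $y_t=\nu u_t-\mu\omega_t$, $\theta_{t,i}=\lambda u_t+z_{t,i}$ and $\delta_t=u_{t+1}-u_t$. If $|y_t|\le Y$, then
\begin{equation}\label{eq:dyn}
\bar g^u_t=\nu y_t+\frac\lambda N\sum_i\Phi'(\theta_{t,i})+P\sqrt N\,\bar s_t,
\qquad
y_{t+1}=y_t+\nu\delta_t-\alpha\mu^2y_t .
\end{equation}
In particular $|\bar g^u_t-\nu y_t|\le2P\sqrt N=\nu Y$. With $a_t=\nu^2\eta/b_t$, \eqref{eq:small} gives
\[
|y_{t+1}|\le(1-\alpha\mu^2-a_t)Y+a_tY\le Y.
\]
As $y_1=0$, the bound $|y_t|\le Y$ and the equations \eqref{eq:dyn} hold for all $t$.

Now $\partial_\omega f(\bar x_t)=-\mu y_t$. Suppose, for a contradiction, that $\Err<\cE$. Then
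\begin{equation}\label{eq:hyp}
\sum_{t\le T}\E y_t^2\le\frac{T\cE}{\mu^2},\qquad\text{that is,}\qquad\sum_{t\le T}\E(\nu y_t)^2\le\frac{TP^2}{200^2}.
\end{equation}

\textbf{Step 2: the sparse coordinate moves slowly.} The middle term of $\bar g^u_t$ in \eqref{eq:dyn} is at most $P/6$ in absolute value, and the last term has variance $P^2$. By \eqref{eq:hyp},
\begin{equation}\label{eq:bT}
\sum_{t\le T}\E(\bar g^u_t)^2\le2TP^2,\qquad \E b_T^2\le2B^2 .
\end{equation}
Let $I=\{T/2+1,\dots,T\}$, which consists of $T/(2k)$ rounds. Lemma~\ref{lem:denominator} with $\sigma=P$ gives $\E b_t^{-2}\le88/B^2$ for $t\in I$. By Cauchy--Schwarz,
\begin{equation}\label{eq:tv}
\sum_{t\in I}\E|\delta_t|\le\eta\,(2TP^2)^{1/2}(44T/B^2)^{1/2}\le\frac{10\eta TP}B .
\end{equation}

\textbf{Step 3: its gradient has a persistent negative mean.} If $k$ does not divide $t$, then
\[
\theta_{t+1,i}=\theta_{t,i}+\sqrt rJ_{t,i}-\alpha\Phi'(\theta_{t,i})+\lambda\delta_t .
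\]
Put $V_t=\frac1N\sum_i\E V(\theta_{t,i})$. For such $t$, \eqref{eq:contract} and the Lipschitz bound on $V$ give
\[
V_{t+1}\le(1-r)V_t+\frac\alpha6+\frac\lambda\ell\,\E|\delta_t| .
\]
In the first iteration of a round we use only $V_t\le1/4$. Unroll the recursion within each round, and use $\sum_{j\ge0}(1-r)^j=k/2$. By \eqref{eq:tv} and \eqref{eq:P},
\begin{align*}
\frac2T\sum_{t\in I}V_t
&\le\frac kT\Big(\frac T{8k}+\frac{\alpha T}{12}+\frac{10\lambda\eta TP}{\ell B}\Big)
=\frac18+\frac{\alpha k}{12}+\frac{8\cdot10^9\,\cE}\alpha
\le\frac18+\frac1{96}+\frac1{96}=\frac16-\frac1{48}.
\end{align*}
The middle terms of $\bar g^u_t$ therefore have total expectation at most $-TP/96$ over $I$. By \eqref{eq:hyp}, $\sum_{t\in I}\E|\nu y_t|\le TP/200$. Hence
\begin{equation}\label{eq:push}
-\sum_{t\in I}\E\,\bar g^u_t\ \ge\ \frac{TP}{96}-\frac{TP}{200}\ \ge\ \frac{TP}{200}.
\end{equation}

\textbf{Step 4: the dense coordinate cannot keep up.} By the AdaGrad update and \eqref{eq:dyn},
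\[
-\eta\nu\,\bar g^u_t=b_t\,\nu\delta_t=b_t\big(y_{t+1}-y_t+\alpha\mu^2y_t\big).
\]
The sequence $b_t$ is nondecreasing, so summation by parts gives $|\sum_{t\in I}b_t(y_{t+1}-y_t)|\le2b_TY$. Take expectations and apply Cauchy--Schwarz with \eqref{eq:hyp} and \eqref{eq:bT}. Since $\sqrt N=\alpha\mu^2T$,
\[
-\eta\nu\sum_{t\in I}\E\,\bar g^u_t\le\sqrt2\,B\big(2Y+\alpha\mu T\sqrt\cE\big)=801\sqrt2\,B\alpha\mu T\sqrt\cE .
\]
By \eqref{eq:push} and \eqref{eq:P}, the left side is at least $\eta\nu TP/200=2500\,B\alpha\mu T\sqrt\cE$. This is a contradiction.
\end{proof}

\subsection{Combining the Examples}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
We have $1/\sqrt{NT}\le\cR\le1/\sqrt T\le1/N$. Lemma~\ref{lem:basic} settles three cases.
\begin{itemize}
\item If $\alpha\le1/(\cR T)$, use part (a).
\item If $\eta\le1/(\cR\sqrt{NT})$, use part (b). Here $\eta\le1$, so $1/(\eta^2\log T)\ge\cR$.
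\item If $\alpha\ge N\cR$, use part (c). Here $\alpha T\ge1$.
\end{itemize}
In the remaining case,
\[
\frac1{\cR T}<\alpha<N\cR,\qquad \eta>\frac1{\cR\sqrt{NT}} .
\]
The first pair of inequalities forces $\cR>1/\sqrt{NT}$, so $\cR=\Psi$ and $k\ge2$. Also $1/\sqrt T\le\alpha\le N/\sqrt T$ and $\eta\ge1/\sqrt N$. By \eqref{eq:range}, Proposition~\ref{prop:ratchet} applies. The three upper bounds on $\Psi$ in \eqref{eq:rate} give, in order,
\[
\alpha\ge\frac1{\cR T}\ge\cR,\qquad
\eta\sqrt{\frac kT}\ge\frac{\sqrt{k/N}}{\cR T}\ge\cR,\qquad
\frac{\eta\alpha k}{b_0}\ge\frac k{b_0\sqrt N\,\cR^2T^{3/2}}\ge\cR .
\]
Together with $1/N\ge\cR$, this yields $\Err\ge10^{-12}\cR$. \hfill$\square$

\section{Proof of the Upper Bound}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}:}
Write $[X]_p=(\E|X|^p)^{1/p}$ and $\delta_t=u_{t+1}-u_t$. Let $p_t=v_t^{-1/2}$, whose entries lie in $[1/G,1]$. Let $\xi_{t,i}$ be the gradient noise of worker $i$. Given the past, these vectors are independent, centered and bounded. So the conditional expectations of $\|\bar\xi_t\|^2$ and $\|\bar\xi_t\|^4$ are at most $C/N$ and $C/N^2$. By \eqref{eq:range} and $\alpha\le\sqrt{N/T}$,
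\begin{equation}\label{eq:alpha}
\alpha k\le\frac1{6LG},\qquad\alpha^2T\le N,\qquad\alpha^3kT\le1 .
\end{equation}
Define
\[
h_t=\frac1N\sum_i\nabla_uf(u_t,w_{t,i}),\qquad n_t=\nabla_wf(\bar x_t),\qquad\rho_t^2=\frac1N\sum_i\|w_{t,i}-\bar w_t\|^2 .
\]
Our aim is to prove $[S]_2\le CH$, where
\[
S=S_u+S_w,\qquad S_u=\eta\sum_t\langle h_t,h_t/b_{t-1}\rangle,\qquad S_w=\alpha\sum_t\|n_t\|^2 .
\]
Call a random variable $X$ \emph{minor} if $[X]_2\le C(1+\eta^2\log T+[S]_2^{1/2})$.

\vspace{0.05in}
\textbf{Step 1: drift.} Let $t_0$ be the first iteration of the round containing $t$. The preconditioner is constant in the iterations $t_0,\dots,t-1$, and its entries are at most $1$. Hence
\[
\rho_t\le\alpha L\sum_{s=t_0}^{t-1}\rho_s+\alpha\Big(\frac1N\sum_i\Big\|\sum_{s=t_0}^{t-1}\xi^w_{s,i}\Big\|^2\Big)^{1/2}.
\]
By Azuma's inequality, the last square root has $L^4$ norm at most $C\sqrt{k-1}$. Since $\alpha Lk\le1/2$,
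\begin{equation}\label{eq:drift}
[\rho_t]_4\le C\alpha\sqrt{k-1},\qquad [D]_2\le C\alpha^2(k-1)T\quad\text{for } D=\sum_t\rho_t^2 .
\end{equation}
By \eqref{eq:alpha}, $[\alpha D]_2\le C$. By \textbf{A3}, $Z=\alpha\sum_t\|p_t-p_{t-1}\|_1$ satisfies $[Z]_2\le M$. Both are minor.

\vspace{0.05in}
\textbf{Step 2: AdaGrad.} In each coordinate, $(\bar g^u_t)^2/b_t^2\le\log(b_t^2/b_{t-1}^2)$. On every sample path, therefore,
\begin{equation}\label{eq:log}
\sum_t\|\delta_t\|^2\le C\eta^2\log T .
\end{equation}
Let $a_t$ be determined by the past, with $\|a_t\|_\infty\le2G$. Replacing $1/b_t$ by $1/b_{t-1}$ in $\delta_t$ causes an error that telescopes. Thus
\begin{equation}\label{eq:ada}
\sum_t\langle a_t,\delta_t\rangle\le-\eta\sum_t\langle a_t,h_t/b_{t-1}\rangle+\cM(a)+C,
\end{equation}
where $\cM(a)=-\eta\sum_t\langle a_t/b_{t-1},\bar\xi^u_t\rangle$ is a sum of martingale differences. Since $\eta\le1\le b_0$,
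\[
\E\,\cM(a)^2\le C\,\E\,\eta\sum_t\langle a_t,a_t/b_{t-1}\rangle .
\]
In particular, $\sum_t\langle h_t,\delta_t\rangle$ is at most $-S_u$ plus a minor term.

\vspace{0.05in}
\textbf{Step 3: descent of the averaged model.} In every iteration $\bar w_{t+1}-\bar w_t=-\alpha p_t\bar g^w_t$, and $\bar g^w_t-\bar\xi^w_t$ is within $L\rho_t$ of $n_t$. Replace $p_t$ by $p_{t-1}$ in the inner product below, and use Young's inequality. This gives
\begin{align*}
\langle n_t,\bar w_{t+1}-\bar w_t\rangle
&\le-\frac\alpha{2G}\|n_t\|^2+\frac{\alpha L^2}2\rho_t^2-\alpha\langle p_{t-1}n_t,\bar\xi^w_t\rangle+\alpha G^2\|p_t-p_{t-1}\|_1,\\
\frac L2\|\bar w_{t+1}-\bar w_t\|^2
&\le\frac{3L\alpha^2}2\big(\|n_t\|^2+L^2\rho_t^2+\|\bar\xi^w_t\|^2\big).
\end{align*}
Sum over $t$. The martingale has second moment at most $C\alpha^2T/N\le C$, and $[\alpha^2\sum_t\|\bar\xi^w_t\|^2]_2\le C$. Also $3L\alpha/2\le1/(4G)$. So the two left sides total at most $-S_w/(4G)$ plus a minor term.

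Put $e_t=\nabla_uf(\bar x_t)-h_t$, so that $\|e_t\|\le L\rho_t$ and $\|e_t\|_\infty\le2G$. Sum the smoothness inequality for $f(\bar x_{t+1})-f(\bar x_t)$ and use Step~2:
\begin{equation}\label{eq:energy}
S_u+\frac{S_w}{4G}\le X+\text{minor},\qquad X=\sum_t\langle e_t,\delta_t\rangle .
\end{equation}
The sum $X$ is the quantity that the ratchet makes large. We bound it in two ways. First, Cauchy--Schwarz with \eqref{eq:drift} and \eqref{eq:log} gives
\begin{equation}\label{eq:X1}
[X]_2\le C\eta\alpha\sqrt{(k-1)T\log T}.
\end{equation}
Second, put $W=\eta\sum_t\langle e_t,e_t/b_{t-1}\rangle\le L^2\eta D/b_0$. By \eqref{eq:ada} and Young's inequality,
\begin{equation}\label{eq:X2}
X\le\frac{S_u}2+\frac W2+\cM(e)+C,\qquad [W]_2+[\cM(e)]_2\le C\Big(1+\frac{\eta\alpha^2(k-1)T}{b_0}\Big).
\end{equation}

\textbf{Step 4: descent of the replicas.} For the first entry of the minimum in $H$, we use the potential $F_t=\frac1N\sum_if(u_t,w_{t,i})$. Let $n_{t,i}=\nabla_wf(u_t,w_{t,i})$ and $w^+_{t,i}=w_{t,i}-\alpha p_tg^w_{t,i}$. By smoothness,
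\[
\frac1N\sum_if(u_{t+1},w^+_{t,i})\le F_t+\langle h_t,\delta_t\rangle-\frac\alpha N\sum_i\langle n_{t,i},p_tg^w_{t,i}\rangle+\frac L2\|\delta_t\|^2+C\alpha^2 .
\]
Without a merge, the left side is $F_{t+1}$. At a merge, $F_{t+1}$ exceeds it by at most $\frac L2(\rho_t+\alpha G\sqrt d)^2$. By \eqref{eq:drift}, the $T/k$ excesses have total $L^2$ norm at most $C\alpha^2T$.

Again replace $p_t$ by $p_{t-1}$, at a total cost of $G^2Z$, and split off a martingale with second moment at most $C\alpha^2T/N$. For the term that remains, use
\[
\frac1N\sum_i\langle n_{t,i},p_{t-1}n_{t,i}\rangle\ge\frac1G\Big(\frac12\|n_t\|^2-L^2\rho_t^2\Big).
\]
Since $F_1-F_{T+1}\le\Delta$, summing over $t$ and using Step~2 gives
\begin{equation}\label{eq:X3}
S_u+\frac{S_w}{2G}\le X'+\text{minor},\qquad[X']_2\le C\alpha^2T .
\end{equation}
Take $L^2$ norms in \eqref{eq:energy}, using \eqref{eq:X1} or \eqref{eq:X2}, or in \eqref{eq:X3}, whichever is best. We obtain $[S]_2\le C(H+[S]_2^{1/2})$. As $S$ is bounded and $H\ge1$, it follows that $[S]_2\le CH$.

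\vspace{0.05in}
\textbf{Step 5: removing the weights.} For the dense block, $\E\sum_t\|n_t\|^2\le CH/\alpha$. For the sparse block, put $U=\sum_t\|h_t\|^2$ and $\Xi=\sum_t\|\bar\xi^u_t\|^2$. Every entry of every $b_t$ is at most $b_0+\sqrt U+\sqrt\Xi$. So $U\le(b_0+\sqrt U+\sqrt\Xi)S/\eta$, which implies
\[
U\le\frac{2(b_0+\sqrt\Xi)S}\eta+\frac{S^2}{\eta^2}.
\]
Since $b_0^2+\E\,\Xi\le CT/N$, Cauchy--Schwarz gives $\E U\le C\sqrt{T/N}\,H/\eta+CH^2/\eta^2$. Finally, $\sum_t\|\nabla_uf(\bar x_t)\|^2\le2U+2L^2D$ and $\E D\le C/\alpha$. Add the bounds for the two blocks and divide by $T$. \hfill$\square$

\vspace{0.15in}
\noindent\textbf{Proof of Corollary~\ref{cor:tuned}:}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound take
\[
\alpha=\frac1{\cR T}\le\sqrt{\frac NT},\qquad\eta=\frac1{\cR\sqrt{NT\log T}}\le\frac1{\sqrt{\log T}} .
\]
The three entries of the minimum in $H$ are at most
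\[
\frac1{\cR^2T},\qquad\frac{\sqrt{(k-1)/N}}{\cR^2T},\qquad\frac{k-1}{b_0\sqrt N\,\cR^3T^{3/2}} .
\]
Since $\cR\ge\Psi$, one of them is at most $1$, and so $H\le3$. Theorem~\ref{thm:upper} gives $\Err\le C(\cR\sqrt{\log T}+\cR^2N\log T)$. By \eqref{eq:range}, $\cR N\le T^{-1/6}$, so the second term is at most $C\cR$. Statements (i)--(iii) follow directly from \eqref{eq:rate}. \hfill$\square$

\vspace{0.15in}
\noindent\textbf{Proof of Corollary~\ref{cor:default}:}
By \eqref{eq:range}, $\alpha\le1/(8Nk)$. Proposition~\ref{prop:ratchet} applies, and its minimum equals $\sqrt{\min\{k,N\}/T}$. In Theorem~\ref{thm:upper} we have $H\le C\sqrt{N\min\{k,N\}}\,\log T$. We also have $H\le1+\log T+N\le C\sqrt{T/N}$. Hence $\Err\le CH/\sqrt{NT}$, which gives the claim. \hfill$\square$

\section{Conclusion}

We have determined, up to a factor $\sqrt{\log T}$ and under \eqref{eq:range} and \textbf{A1--A3}, the tuned worst-case rate of $k$-step Adam combined with a synchronous AdaGrad embedding. Exact synchronization does not shield the embedding from the drift of the dense replicas, and AdaGrad amplifies that drift into the leading term of the error. With a constant initial denominator, linear speedup fails for every $k\ge2$. An initial denominator of order $kN$ restores it. The sharp rate for additive noise, and for smooth per-example losses, remains open.

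\end{document}
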